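# Logit Sensitivities and Subgradients of Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

The gradient of the logit stochastic user equilibrium (SUE) is a convenient substitute for the gradient of the Wardrop equilibrium, which need not exist. We characterize when its limits, as the dispersion parameter tends to infinity and the model parameters converge, are Clarke subgradients of the Wardrop link flow. Demands are inelastic, and the parameters include a toll on every link. Link costs are smooth and monotone, with a Jacobian that is positive definite on the span of the differences of shortest routes.

For arbitrary route sets, the limits are subgradients for all such costs if and only if the shortest routes satisfy a combinatorial condition: under any link lengths, the routes within a common tolerance of the best must span a face of the flow polytope. If the condition fails, there are separable affine costs and a linear design objective whose logit gradients tend to zero along tolls that converge to a nonstationary point. For a single origin and positive cycle costs, the condition excludes one type of subnetwork. An acyclic network with one origin-destination pair is free of the failure precisely when it is a series composition of networks with linearly independent routes.

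*Key words:* traffic equilibrium; stochastic user equilibrium; sensitivity analysis; generalized Jacobian; network topology; bilevel optimization

## Introduction

A descent method for toll setting or network design needs to know how equilibrium flows respond to the design variables. The Wardrop response has kinks where routes enter or leave use. Patriksson (2004) describes two ways of obtaining first-order information. One is to differentiate the logit SUE and let its dispersion parameter $\theta$ grow, which he analyzes as a means of recovering a gradient that exists. The other, intended for the kinks, is to compute a subgradient from an affine network problem.

We ask whether the first device accomplishes the task of the second. Are the limits of logit gradients subgradients of the Wardrop equilibrium? In a design algorithm the parameters move while $\theta$ grows, so we allow them to move here as well. The answer then decides whether a sequence of nearly stationary logit designs must approach a stationary Wardrop design.

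The answer is a property of the routes. For large $\theta$, the logit gradient treats a route as open when its cost is within about $(\log\theta)/\theta$ of the least cost. A Wardrop gradient treats a route as open only when it is exactly shortest. The tolerance tends to zero, but it can select combinations of routes that no toll makes exactly shortest. Theorem 7 shows that this is the only obstruction. It also shows that whenever the obstruction is present, it causes a failure with separable affine costs and a linear objective. Constant route corrections, as in the path-size logit model, do not remove it.

For one origin, Theorem 11 turns the criterion into an excluded subnetwork. The resulting classification differs from the one for Braess's paradox: Braess's network passes, while a series-parallel network with five links fails.

The paper is organized as follows. Section 1 states the models, and §2 reviews earlier work. Section 3 computes the limits of logit gradients, and §4 proves the characterization. Section 5 treats networks with a single origin, §6 gives examples, and §7 concludes.

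## 1. The Wardrop and Logit Conditions

Let $\mathcal L$ be the set of links and $\mathcal C$ the set of origin-destination (OD) pairs. Pair $k$ has a finite, nonempty route set $\mathcal R_k$. Route $r$ has the link incidence vector $a_r$, and a route flow $h$ induces the link flow $\Lambda h=\sum_r h_ra_r$. Until §5, routes may be arbitrary sets of links.

The parameter is $\rho=(\tau,\sigma)$. Here $\tau\in\Re^{|\mathcal L|}$ is a vector of tolls, measured from any base level, and $\sigma$ collects any other parameters. Link costs and demands have the form
$$t(\rho,v)=\tau+\bar t(\sigma,v),\qquad g(\rho)=\bar g(\sigma)>0 .$$
We write $S(\rho)$ for the set of Wardrop link flows, that is, those induced by demand-feasible route flows that use only shortest routes.

Given fixed weights $\kappa_r>0$, the logit SUE solves
$$h_r=g_k(\rho)\,\frac{\kappa_r\exp(-\theta a_r^{\mathrm T}t(\rho,\Lambda h))}{\sum_{s\in\mathcal R_k}\kappa_s\exp(-\theta a_s^{\mathrm T}t(\rho,\Lambda h))},\qquad r\in\mathcal R_k . \tag{1}$$
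Equal weights give the model of Fisk (1980). Other weights give, for example, the path-size model (Ben-Akiva and Bierlaire 1999).

A *family* is a set of routes containing at least one route of each OD pair. For a family $F$, let
$$V(F):=\operatorname{span}\{a_r-a_s\mid r,s\in F\cap\mathcal R_k,\ k\in\mathcal C\}.$$
Fix $\rho^*$ and $v^*\in S(\rho^*)$. Let $t^*:=t(\rho^*,v^*)$, and let $\mathcal R^*$ be the family of shortest routes under $t^*$. Put $A:=\nabla_vt(\rho^*,v^*)$ and $B:=\nabla_\rho t(\rho^*,v^*)$. Throughout, $\nabla$ denotes a Jacobian.

**Assumption 1.** *The functions $t$ and $g$ are continuously differentiable, $t(\rho,\cdot)$ is monotone for $\rho$ near $\rho^*$, and $A$ is positive definite on $V(\mathcal R^*)$.*

We do not require $A$ to be symmetric. System (1) has a solution by Brouwer's theorem. The solution is unique because $t$ is monotone and the logarithm is strictly increasing. We denote its link flow by $v^\theta(\rho)$.

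Differentiating (1) in a direction $\rho'$, with $g':=\nabla g(\rho)\rho'$, gives
$$v'=\sum_k\frac{g_k'}{g_k}\sum_{r\in\mathcal R_k}h_ra_r-C\,(\nabla_vt\,v'+\nabla_\rho t\,\rho'), \tag{2}$$
where
$$C:=\sum_k\sum_{\{r,s\}\subseteq\mathcal R_k}\frac{\theta h_rh_s}{g_k}(a_r-a_s)(a_r-a_s)^{\mathrm T}.$$
The matrix $C$ is symmetric, and both $C$ and $\nabla_vt$ are positive semidefinite. Hence $I+C\nabla_vt$ is nonsingular, and $v^\theta$ is continuously differentiable.

We shall see that $S$ is single-valued and Lipschitz continuous near $\rho^*$. Its generalized Jacobian $\partial S(\rho^*)$ is the convex hull of all limits of $\nabla S(\rho)$ as $\rho\to\rho^*$ through points of differentiability (Clarke 1983). Its members are called subgradients.

**Definition 2 (Consistency).** The logit model is *consistent* at $\rho^*$ if, whenever $\theta_n\to\infty$ and $\rho^n\to\rho^*$, every accumulation point of $\nabla v^{\theta_n}(\rho^n)$ belongs to $\partial S(\rho^*)$.

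For a continuously differentiable design objective $\phi(\rho,v)$, we write
$$\Phi(\rho):=\phi(\rho,S(\rho)),\qquad \Phi^\theta(\rho):=\phi(\rho,v^\theta(\rho)).$$

## 2. An Overview of Earlier Work

### 2.1. Sensitivity Analysis of Traffic Equilibria

Tobin and Friesz (1988) differentiate a model restricted to the routes in use. Directional derivatives are treated by Qiu and Magnanti (1989), Patriksson (2004), Josefsson and Patriksson (2007), and Lu (2008); see also the comment by Robinson (2006). Davis (1994) and Ying and Miyagi (2001) differentiate the logit model at a fixed $\theta$, and Fosgerau et al. (2024) treat perturbed utility models. The closest result to ours is Theorem 12 of Patriksson (2004), which concerns the limit $\theta\to\infty$ at a fixed point of differentiability. Our proofs do not depend on it (cf. Remark 6).

### 2.2. Consistency of Smoothing Methods

Jacobian consistency was introduced by Chen et al. (1998) for box-constrained variational inequalities. Facchinei et al. (1999) obtain stationarity of the limits of a smoothing method for equilibrium-constrained programs, assuming strong monotonicity and linearly independent active constraints. Traffic models generally lack the first property in route flows and the second in link flows.

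Alcantara and Takeda (2024) study gradient consistency for the entropic smoothing of an optimal *value*, whereas we differentiate the *solution*. Schechtman (2024) shows that gradient limits of definable families form conservative fields, which may be larger than the Clarke subdifferential. We know of no earlier characterization of the route systems for which the logit model is consistent.

### 2.3. Network Topology

Networks with linearly independent routes appear in Holzman and Law-yone (2003) and Milchtaich (2006). Their series compositions characterize the absence of the informational Braess paradox in undirected networks (Acemoglu et al. 2018). The directed counterpart of this class appears in §5.

## 3. Limits of Logit Sensitivities

### 3.1. Restricted Problems and Subgradients

For a vector $y\in\Re^{|\mathcal L|}$ of link lengths of any sign, define the excess length
$$\delta_r(y):=a_r^{\mathrm T}y-\min_{s\in\mathcal R^*\cap\mathcal R_k}a_s^{\mathrm T}y,\qquad r\in\mathcal R^*\cap\mathcal R_k .$$
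We use three subsets of $\mathcal R^*$:
$$E(y):=\{r\mid\delta_r(y)=0\},\qquad F(y):=\{r\mid\delta_r(y)<1\},\qquad N(y):=\{r\mid\delta_r(y)=1\}.$$

- A family is *exposed* if it equals $E(y)$ for some $y$.
- A family $F$ is *facial* if $V(F)=V(E)$ for some exposed $E\supseteq F$.
- A *tolerance family* of $y$ is a family lying between $F(y)$ and $F(y)\cup N(y)$.

Exposed families correspond to the faces of the polytope of link flows carried by $\mathcal R^*$. A family is facial when the flows that it carries have full dimension in one of these faces.

Given a family $F\subseteq\mathcal R^*$, choose a reference route $s(k)\in F$ for each OD pair, and put $b_r:=a_r-a_{s(k)}$ for $r\in\mathcal R_k$. The *restricted Jacobian* $J_F$ maps $\rho'$ to the unique solution $v'$ of
$$v'-\sum_kg_k'a_{s(k)}\in V(F),\qquad Av'+B\rho'\perp V(F). \tag{3}$$
This is the affine equilibrium problem in which flow changes are free on $F$ and zero elsewhere. It does not depend on the reference routes.

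The next two lemmas are of a standard kind (cf. Robinson 1992, Lu 2008). We include their short proofs.

**Lemma 3 (Stability of the Shortest Routes).** *For $\rho$ near $\rho^*$, the mapping $S$ is single-valued and continuous, Assumption 1 holds at $(\rho,S(\rho))$, and $v^{\theta_n}(\rho^n)\to S(\rho)$ whenever $\theta_n\to\infty$ and $\rho^n\to\rho$. The shortest routes at $\rho$ belong to $\mathcal R^*$ and include every route used by some equilibrium route flow at $\rho^*$.*

**Proof.** Equilibria near $(\rho^*,v^*)$ have their shortest routes in $\mathcal R^*$. Two such equilibria $v,\bar v$ for the same $\rho$ therefore satisfy
$$v-\bar v\in V(\mathcal R^*),\qquad [t(\rho,v)-t(\rho,\bar v)]^{\mathrm T}(v-\bar v)\le0 .$$
Positive definiteness forces $v=\bar v$. By monotonicity $S(\rho^*)$ is convex, so it equals $\{v^*\}$. By compactness, all equilibria for nearby $\rho$ are near $v^*$. This gives uniqueness, continuity, and the persistence of Assumption 1. Accumulation points of logit route flows are Wardrop flows by (1), which gives the convergence.

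Let $h^*$ be an equilibrium route flow at $\rho^*$, and let $h^n$ be one at $\rho^n\to\rho^*$. Along a subsequence, $h^n\to\bar h$. The flow $h^n+(h^*-\bar h)/2$ has the same link flows and demands as $h^n$, and it is at least $h^*/2$ for large $n$. It is thus an equilibrium at $\rho^n$ that uses every route used by $h^*$. Every sequence has such a subsequence, so the last claim follows. □

**Lemma 4 (Subgradients from Exposed Families).** *If an exposed family $E$ contains the support of an equilibrium route flow $\bar h$ at $\rho^*$, then $J_E\in\partial S(\rho^*)$.*

**Proof.** Let $E=E(y)$, and let $\hat h$ be demand-feasible with support $E$. Put $h^\varepsilon:=(1-\varepsilon)\bar h+\varepsilon\hat h$. Choose the tolls in $\rho^\varepsilon=(\tau^\varepsilon,\sigma^*)$ so that $t(\rho^\varepsilon,\Lambda h^\varepsilon)=t^*+\varepsilon y$. Then $\rho^\varepsilon\to\rho^*$ as $\varepsilon\downarrow0$.

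For small $\varepsilon>0$, the shortest routes are exactly those in $E$, and $h^\varepsilon$ is an equilibrium using all of them. By Lemma 3, applied at $\rho^\varepsilon$, the family of shortest routes remains $E$ near $\rho^\varepsilon$. There $S(\rho)$ solves
$$v-\sum_kg_k(\rho)a_{s(k)}\in V(E),\qquad t(\rho,v)\perp V(E).$$
The implicit function theorem shows that $\nabla S(\rho^\varepsilon)$ exists, and it tends to $J_E$. □

### 3.2. The Limiting Sensitivity Problem

Let $\theta_n\to\infty$ and $\rho^n\to\rho^*$, and let $h^n$ be the logit route flows. After passing to a subsequence, we may assume that
$$h^n\to\bar h,\qquad \theta_nh_r^n\to\omega_r\in[0,\infty]\quad\text{for all }r .$$
Let $F:=\{r\mid\omega_r=\infty\}$ and $N:=\{r\mid0<\omega_r<\infty\}$. The set $F$ contains the support of $\bar h$, so it is a family. Routes outside $\mathcal R^*$ have exponentially small flows, so $F\cup N\subseteq\mathcal R^*$.

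With reference routes in $F$, consider the system
$$v'-\sum_kg_k'a_{s(k)}+\sum_{r\in N}\omega_r(b_r^{\mathrm T}\xi)\,b_r\in V(F),\qquad \xi:=Av'+B\rho'\perp V(F). \tag{4}$$
It is a square linear system in $v'$ and does not depend on the reference routes. If $\rho'=0$, then $v'\in V(\mathcal R^*)$ and
$$(v')^{\mathrm T}Av'=-\sum_{r\in N}\omega_r(b_r^{\mathrm T}\xi)^2\le0,$$
so $v'=0$. Hence (4) defines a matrix $J(F,\omega):\rho'\mapsto v'$.

**Proposition 5 (Limits of Logit Gradients).** *In this situation:*

(a) $\nabla v^{\theta_n}(\rho^n)\to J(F,\omega)$.

(b) *$J(F,\omega)$ is a convex combination of the matrices $J_{F\cup N'}$, $N'\subseteq N$.*

(c) *There is a vector $y$ with $F=F(y)$ and $N=N(y)$.*

**Proof.** It suffices to work along subsequences on which a fixed route $s(k)$ is cheapest in pair $k$ under $t^n:=t(\rho^n,\Lambda h^n)$. Then $h^n_{s(k)}$ is bounded away from zero, so $s(k)\in F$.

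(a) In (2), split $C=C_F+C'$, where $C_F$ collects the pairs with both routes in $F$. The range of $C_F$ is $V(F)$, and its least eigenvalue on that space tends to infinity. The matrix $C'$ is bounded.

Suppose first that the solutions of (2) converge, and let $\xi$ be the limit of the cost changes in parentheses. The product of $C_F$ with these cost changes is bounded, so $\xi\perp V(F)$. In $C'$, only pairs with $r\in N$ and $s\in F$ survive in the limit. Their coefficients tend to $\omega_r\bar h_s/g_k$, which sum over $s$ to $\omega_r$. Also $a_r-a_s\equiv b_r$ modulo $V(F)$. Reducing (2) modulo $V(F)$ therefore gives (4).

If the solutions were unbounded, the same argument after normalization would give a nonzero solution of (4) with $\rho'=0$. This proves (a).

(b) We use induction on $|N|$; the case $N=\emptyset$ is (3). Take $r\in N$. If $b_r\in V(F)$, its term in (4) can be deleted.

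Otherwise, let $(v_0',\xi_0)$ solve (4) with $r$ deleted from $N$, and let $x$ solve
$$x-b_r+\sum_{s\in N\setminus\{r\}}\omega_s(b_s^{\mathrm T}Ax)\,b_s\in V(F),\qquad Ax\perp V(F).$$
Then $x\ne0$, and multiplication by $Ax$ gives $\beta:=b_r^{\mathrm T}Ax\ge x^{\mathrm T}Ax>0$. The solution of (4) is
$$v_0'-\alpha\,\frac{b_r^{\mathrm T}\xi_0}{\beta}\,x,\qquad \alpha:=\frac{\omega_r\beta}{1+\omega_r\beta}.$$
Putting $\alpha=0$ gives the solution with $r$ deleted, and $\alpha=1$ gives the solution with $r$ moved to $F$. Because $\alpha$ is independent of $\rho'$, the induction step follows.

(c) By (1),
$$\log(\theta_nh^n_r)=\log\theta_n-b_r^{\mathrm T}(\theta_nt^n)+O(1).$$
Thus $(\theta_nt^n,\log\theta_n)$ violates the linear system
$$b_r^{\mathrm T}y\ge0\quad(r\in\mathcal R^*),\qquad b_r^{\mathrm T}y=\beta\quad(r\in N)$$
in the unknowns $(y,\beta)$ by a bounded amount. The distance to the solution set of a feasible linear system is at most a constant times the violation (Hoffman 1952). Hence there are solutions $(y^n,\beta_n)$ at bounded distance.

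For large $n$ we have $\beta_n>0$. Moreover, $b_r^{\mathrm T}y^n-\beta_n$ is negative on $F$ and positive on $\mathcal R^*\setminus(F\cup N)$. Take $y=y^n/\beta_n$. □

Part (b) is a version of the fact that weighted least-squares solutions are convex combinations of basic solutions (Ben-Tal and Teboulle 1990). Part (a) shows that $\nabla v^\theta(\rho)$ is bounded for large $\theta$ and $\rho$ near $\rho^*$. Together with Lemma 3, this proves that $S$ is locally Lipschitz continuous.

**Remark 6 (Unused Shortest Routes Need Not Close).** The limiting problem (28) of Patriksson (2004) closes every route whose flow tends to zero. It is derived from a quadratic term with the coefficient $(\log h_r)/\theta$, whereas differentiation gives $1/(\theta h_r)$. What matters is therefore the limit of $\theta h_r$. For two parallel links with costs $v_1$ and $1+v_2$, unit demand, and equal weights, we have $\theta h_2\exp(2\theta h_2)=\theta h_1$. Hence $\theta h_2\to\infty$, and the unused link is fully open in the limit.

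## 4. Consistency of Logit Sensitivities

### 4.1. Main Result

By a *separable affine model* we mean one whose only parameter is $\tau$, with $\tau^*=0$ and
$$t(\tau,v)=t^*+Q(v-v^*)+\tau. \tag{5}$$
Here $Q$ is diagonal with positive diagonal entries, and $v^*$ is a demand-feasible link flow carried by $\mathcal R^*$.

**Theorem 7 (Characterization of Consistency).** *Fix the route sets, the weights $\kappa$, positive reference demands, and a link cost vector $t^*$ with family of shortest routes $\mathcal R^*$. Consider all models that satisfy Assumption 1 and have these demands and equilibrium costs at the reference parameter. The following statements are equivalent.*

(a) *Every tolerance family in $\mathcal R^*$ is facial.*

(b) *For each of these models, the logit model is consistent at $\rho^*$.*

(c) *For each of these models and each continuously differentiable $\phi$, every accumulation point of $\nabla\Phi^{\theta_n}(\rho^n)$, with $\theta_n\to\infty$ and $\rho^n\to\rho^*$, belongs to $\partial\Phi(\rho^*)$.*

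(d) *For each separable affine model and each linear $\phi$, if $\nabla\Phi^{\theta_n}(\tau^n)\to0$ for some $\theta_n\to\infty$ and $\tau^n\to0$, then $0\in\partial\Phi(0)$.*

*If* (a) *fails, the counterexample to* (d) *can be chosen with a direction $z$ such that $\Phi(\tau+\lambda z)\le\Phi(\tau)-\lambda$ for all $\tau$ near $0$ and all small $\lambda>0$.*

**Proof that (a) ⇒ (b) ⇒ (c) ⇒ (d).** By Proposition 5, every accumulation point of the logit gradients is a convex combination of matrices $J_{F'}$, where $F'$ is a tolerance family containing the support of $\bar h$. Under (a), $J_{F'}=J_E$ for an exposed $E\supseteq F'$. Lemma 4 gives (b).

For continuously differentiable $\phi$, the chain rule
$$\partial\Phi=\nabla_\rho\phi+\nabla_v\phi\,\partial S$$
holds with equality (Clarke 1983, Theorem 2.6.6). This gives (c), of which (d) is a special case. □

The rest of this section constructs the counterexample when (a) fails. We first reduce the task to a sign condition. We then show that a minimal violation of (a) has dimension zero, two, or three. Finally, we choose the link slopes.

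### 4.2. Reduction to a Sign Condition

Fix $y$, and write $E_0:=E(y)$, $F:=F(y)$, and $N:=N(y)$. Take the reference routes in $E_0$, and put
$$V_-:=V(F),\qquad V_+:=V(F\cup N),\qquad U:=V_+/V_- .$$
A bar on a vector of $V_+$ denotes its class in $U$. A linear functional $\eta$ on $U$ will be represented by a link vector orthogonal to $V_-$.

For $r\in\mathcal R_k$, let $\hat\kappa_r:=g_k\kappa_r/\sum_{s\in E_0\cap\mathcal R_k}\kappa_s$. The vectors $\bar b_r$, $r\in N$, span $U$. Therefore
$$\Sigma_\eta:=\sum_{r\in N}\hat\kappa_r\,e^{\eta(\bar b_r)}\,\bar b_r\otimes\bar b_r$$
is invertible as a map from the dual of $U$ to $U$. We regard its inverse $H_\eta$ as a bilinear form on $U$.

Given $Q$, write $\langle x,x'\rangle:=x^{\mathrm T}Qx'$. For a family $E$, let $\Pi_E$ be the orthogonal projection onto $V(E)$ in this inner product. In model (5), $J_E=-\Pi_EQ^{-1}$. Call an exposed family $E\supseteq E_0$ *intermediate* if $V_-\subseteq V(E)\subseteq V_+$.

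**Lemma 8 (A Sufficient Condition for Failure).** *The counterexample in Theorem 7 exists, with slope matrix $Q$, in each of the following cases.*

(i) *$U=\{0\}$ and $F$ is not facial.*

(ii) *There are $\eta$ and $p,m\in V_+$ with $H_\eta(\bar p,\bar m)<0$ and $\langle p,m-\Pi_Em\rangle\ge0$ for every intermediate $E$.*

**Proof.** In case (i), take $\eta=0$. For a scalar $\gamma$, let $h^\theta$ be the logit loading of the fixed link costs
$$t^\theta:=t^*+\frac{(\log\theta-\gamma)\,y-\eta}{\theta}.$$
Then $h^\theta\to h^*$, where $h_r^*=\hat\kappa_r$ on $E_0$ and $h^*_r=0$ elsewhere. Moreover, $\theta h_r^\theta$ tends to infinity on $F$, to $\omega_r:=\hat\kappa_re^{\gamma+\eta(\bar b_r)}$ on $N$, and to zero elsewhere.

Take $v^*:=\Lambda h^*$ in (5). The flow $h^\theta$ is the logit equilibrium at the tolls
$$\tau^\theta:=t^\theta-t^*-Q(\Lambda h^\theta-v^*),$$
which tend to zero. By Proposition 5, $\nabla v^\theta(\tau^\theta)\to-MQ^{-1}$, where $M$ is a convex combination of the projections $\Pi_{F\cup N'}$, $N'\subseteq N$. In the inner product given by $Q$, the operator $M$ is thus self-adjoint, has norm at most one, fixes $V_-$, and annihilates the orthogonal complement of $V_+$.

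We first obtain
$$\langle p,\Pi_Em\rangle<\langle p,Mm\rangle \tag{6}$$
for all intermediate $E$. In case (i) there is no such $E$, because it would contain $F$ and make $F$ facial. We then take $p=m=0$.

In case (ii), system (4) for the toll direction $-Qm$ says that $\langle m-Mm,\cdot\rangle$ vanishes on $V_-$, and that $e^\gamma\Sigma_\eta$ maps this functional to $\overline{Mm}$. Hence
$$\langle x,m-Mm\rangle=e^{-\gamma}H_\eta(\bar x,\overline{Mm}),\qquad x\in V_+ .$$
It follows that $Mm\to m$ as $\gamma\to\infty$. For large $\gamma$, the right-hand side is then negative at $x=p$. Thus $\langle p,Mm\rangle>\langle p,m\rangle\ge\langle p,\Pi_Em\rangle$, which is (6).

Next we extend (6) to all exposed $E\supseteq E_0$. Choose $x_-\in V_-$ outside every $V(E)$ that does not contain $V_-$. Choose $x_+$ in the $Q$-orthogonal complement of $V_+$, with $\Pi_Ex_+\neq0$ whenever $V(E)\not\subseteq V_+$. Each choice only has to avoid finitely many proper subspaces. Replace $p$ and $m$ by
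$$p+\lambda(x_-+x_+)\qquad\text{and}\qquad m+\lambda(x_--x_+).$$
For intermediate $E$, both sides of (6) increase by the same amount,
$$\lambda\langle p+m,x_-\rangle+\lambda^2\|x_-\|^2 .$$
For any other $E$, the coefficient of $\lambda^2$ on the left is $\|\Pi_Ex_-\|^2-\|\Pi_Ex_+\|^2<\|x_-\|^2$. So (6) holds for all exposed $E\supseteq E_0$ once $\lambda$ is large.

Finally, put $\phi(\tau,v):=\langle p,\,v+MQ^{-1}\tau\rangle$. Then $\nabla\Phi^\theta(\tau^\theta)\to0$. For $\tau$ near zero, Lemma 3 shows that the shortest routes form an exposed family $E\supseteq E_0$, and consequently
$$S(\tau)=v^*-\Pi_EQ^{-1}\tau .$$
Thus $\Phi$ is a continuous selection of finitely many affine functions. Their slopes along $z:=-Qm$ are $\langle p,\Pi_Em\rangle-\langle p,Mm\rangle$, which are negative by (6). Rescaling $z$ completes the proof. □

### 4.3. A Minimal Violation

Call $y$ *bad* if one of its tolerance families is not facial. Suppose that (a) fails, and choose a bad $y$ for which $d:=\dim U$ is least. If $d=0$, all tolerance families of $y$ have the span $V_-$, so $F$ is not facial and Lemma 8(i) applies.

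Assume from now on that $d>0$. Then $F$ and $F\cup N$ are facial. Otherwise a slight rescaling of $y$ would give a bad vector with $d=0$.

The exposed families containing $E_0$ correspond to the faces of the cone
$$K_0:=V(E_0)+\operatorname{cone}\{b_r\mid r\in\mathcal R^*\}.$$
A family $F'\supseteq E_0$ is facial exactly when $V(F')$ is the span of one of these faces. Let $K$ be the image of $K_0\cap V_+$ in $U$. It is pointed and full-dimensional, and its faces correspond to the intermediate families.

Let $X\subset K$ be the set of nonzero vectors $\bar b_r$, $r\in N$. Call a finite subset of a cone *good* if the span of each of its subsets is the span of a face. The set $X$ spans $U$ and is not good. In particular, $d\ge2$.

A spanning set of nonzero vectors in a pointed cone is good if and only if the cone is simplicial and the set lies on its extreme rays. To see necessity, take a basis from the set. Each coordinate hyperplane of this basis supports the cone, so the basis generates the cone. Each point of the set also spans a one-dimensional face. Sufficiency is immediate.

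**Lemma 9 (Structure of a Minimal Violation).** *We have $K=\operatorname{cone}X$, and one of the following holds.*

(I) *$d=2$, and $X$ has a point in the interior of $K$.*

(II) *$d=3$, and $K$ has at least four extreme rays.*

*For each extreme vector $b$ of $K$, there is a functional $f_b$ with $f_b(b)=1$ and $f_b\le0$ on $X\setminus\Re b$. In case* (I), *it vanishes on the ray through $X$ that is next to $b$. In case* (II), *it vanishes on the two extreme rays adjacent to $b$. Moreover, if $m\in K$ and $f_b(m)<0$, then $H_\eta(b,m)<0$ for some $\eta$.*

**Proof.** For a functional $f$ on $U$ and small $\varepsilon>0$, we have
$$F(y-\varepsilon f)=F\cup\{r\in N\mid f(\bar b_r)>0\},\qquad N(y-\varepsilon f)=\{r\in N\mid f(\bar b_r)=0\}. \tag{7}$$

First let $f\le0$ on $X$ define a facet of $\operatorname{cone}X$. The vector $y-\varepsilon f$ has dimension $d-1$ in place of $d$, so it is not bad. The points of $X$ on this facet therefore form a good subset of $K$. In particular, the facet hyperplane supports $K$. As this holds for every facet, $K=\operatorname{cone}X$. It also follows that every facet of $K$ is simplicial, and that every point of $X$ on the boundary of $K$ lies on an extreme ray.

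Next let $b$ be an extreme vector. The polyhedron
$$\{f\mid f(b)=1,\ f\le0\text{ on }X\setminus\Re b\}$$
is nonempty because the ray of $b$ is exposed. It contains no line because $X$ spans $U$. Let $f_b$ be one of its vertices. Then $Y_b:=\{x\in X\mid f_b(x)=0\}$ spans $\ker f_b$.

By (7), the vector $y-\varepsilon f_b$ again has dimension $d-1$ and is not bad. Hence the image of $Y_b$ is good in the quotient cone $K/\Re b$. That cone is therefore simplicial, and each point of $Y_b$ lies in a two-dimensional face of $K$ containing $b$.

If $d=2$, then (I) holds because $X$ is not good, and $f_b$ is as described.

If $d\ge3$, two-dimensional faces lie in the boundary of $K$. So $Y_b$ lies on the extreme rays adjacent to $b$ and meets each of them. A cross-section of $K$ is both simple and simplicial, and such a polytope is a simplex or a polygon (Brøndsted 1983, §12). If it were a simplex, $f_b$ would be nonnegative on $K$. Then $X\setminus\Re b=Y_b$ would lie on extreme rays, and $X$ would be good. This leaves (II).

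For the last claim, take $\eta=\lambda f_b$ and let $\lambda\to\infty$. The weights in $\Sigma_\eta$ tend to infinity on the ray of $b$, are constant on $Y_b$, and tend to zero elsewhere. We can thus write
$$\Sigma_\eta=\Sigma'+w\,b\otimes b,\qquad w\to\infty,\qquad \Sigma'\to b\otimes b+\Sigma_Y,$$
where $\Sigma_Y$ is the contribution of $Y_b$. The limit of $\Sigma'$ is invertible and maps $f_b$ to $b$. By the rank-one inversion formula, $\Sigma_\eta^{-1}b$ is a positive multiple of $(\Sigma')^{-1}b$, which tends to $f_b$. Hence $H_\eta(b,m)<0$ for large $\lambda$. □

### 4.4. The Choice of Link Slopes

We must now make the remaining expressions in Lemma 8(ii) nonnegative, using a *diagonal* matrix $Q$. The idea is to make one flow direction almost free of congestion.

**Lemma 10 (Separable Costs Suffice).** *In both cases of Lemma 9, condition* (ii) *of Lemma 8 holds for some positive diagonal $Q$.*

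**Proof.** The set
$$Z:=\{x\in K\mid f_b(x)\ge0\text{ for every extreme }b\}$$
is contained in one ray. In case (I), it is the intersection of the two outermost sectors into which $X$ divides $K$. In case (II), its cross-section is the intersection of all the triangles formed by three consecutive vertices of a polygon. These triangles have one common point for a quadrilateral and none for a larger polygon.

The nonzero vectors of minimal support in $V_+$ span $V_+$. Since $d\ge2$, one of them, $u$, satisfies $\bar u\notin Z\cup(-Z)$. Let $Q^\varepsilon$ be diagonal, with entries $\varepsilon$ on the support of $u$ and entries $1$ elsewhere. By minimality of the support, the kernel of the quadratic form $Q^0$ on $V_+$ is $\Re u$.

For a face $G$ of $K$, with intermediate family $E$, define a quadratic form on $U$ by
$$q_G^\varepsilon(\bar x):=\min_{x'\in V(E)}(x-x')^{\mathrm T}Q^\varepsilon(x-x').$$
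For $\varepsilon>0$ and $Q=Q^\varepsilon$, its bilinear form is $q^\varepsilon_G(\bar p,\bar m)=\langle p,m-\Pi_Em\rangle$. As $\varepsilon\downarrow0$, the form decreases to $q_G^0$, whose kernel is $\operatorname{span}G+\Re\bar u$.

If $G=K$, the form is zero. If $G$ is a facet and $\varepsilon>0$, it is a positive multiple of the square of a functional defining that facet. Its bilinear form is then positive on pairs of interior points of $K$. It therefore suffices to find $\eta$ and interior points $\bar p,\bar m$ of $K$ with
$$H_\eta(\bar p,\bar m)<0,\qquad q_G^0(\bar p,\bar m)>0\quad\text{whenever }\operatorname{codim}G\ge2, \tag{8}$$
and then to take $\varepsilon$ small.

We claim that one of two situations occurs.

(A) There are an extreme vector $b$, a point $m_0\in K$, and $\alpha>0$ such that $f_b(m_0)<0$ and $m_0-\alpha b\in\Re\bar u$.

(B) We have $d=3$ and $\bar u\notin K\cup(-K)$, the cone $K$ has four extreme rays, and the planes of two opposite facets contain $\bar u$.

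Suppose that $\bar u\in K$, after changing the sign of $u$ if necessary. Since $\bar u\notin Z$, some $f_b(\bar u)$ is negative. Then (A) holds with $m_0=\bar u+\alpha b$ and small $\alpha$.

Suppose that $\bar u\notin K\cup(-K)$. If $d=2$, then (A) holds with $b$ and $m_0$ on the two extreme rays. If $d=3$, there are two supporting planes of $K$ that contain $\bar u$. If every extreme ray lies on one of them, we have (B). Otherwise, take an extreme vector $b$ on neither. The plane spanned by $b$ and $\bar u$ passes through the interior of $K$. It meets $K$ in $\operatorname{cone}\{b,m_0\}$, where $m_0$ is a boundary point outside both facets through $b$. Hence $f_b(m_0)<0$. Since $\pm\bar u$ lie outside this cone, (A) holds. This proves the claim.

In situation (A), Lemma 9 gives $\eta$ with $H_\eta(\alpha b,m_0)<0$. Add the same small interior vector of $K$ to $\alpha b$ and $m_0$, obtaining $\bar p$ and $\bar m$. Choose it so that $\bar p$ avoids the proper subspaces $\operatorname{span}G+\Re\bar u$ with $\operatorname{codim}G\ge2$. Because $\bar m-\bar p\in\Re\bar u$, we have $q_G^0(\bar p,\bar m)=q_G^0(\bar p,\bar p)>0$. Thus (8) holds.

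In situation (B), let $b,b'$ generate one of the two facets, and let $b''$ be the extreme vector opposite to $b$. We have $b'-\alpha b\in\Re\bar u$ for some $\alpha>0$, so $q^0_{\{0\}}(b,b')>0$. For small $\nu>0$, the point $m_0:=b'+\nu b''$ therefore satisfies
$$q^0_{\{0\}}(b,m_0)>0,\qquad f_b(m_0)<0 .$$
Choose $\eta$ with $H_\eta(b,m_0)<0$. Move $b$ and $m_0$ slightly into the interior of $K$, keeping the signs of $H_\eta$ and $q^0_{\{0\}}$, and call the results $\bar p$ and $\bar m$. For each extreme ray $G$, the space $\operatorname{span}G+\Re\bar u$ is the plane of a facet. So $q_G^0$ is a positive multiple of the square of a facet functional, and $q_G^0(\bar p,\bar m)>0$. Thus (8) holds again. □

Lemmas 8–10 give the counterexample whenever (a) fails. This completes the proof of Theorem 7.

## 5. Networks with a Single Origin

Now let each $\mathcal R_k$ consist of all loop-free paths from a common origin to a destination, and let every directed cycle have positive cost under $t^*$. The shortest routes then form an acyclic subnetwork $\mathcal G^*$. Every path in $\mathcal G^*$ from the origin to a destination is a shortest route. The case of a common destination follows by reversing the links.

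A *route tree* $T$ is a union of routes in $\mathcal G^*$, one to each destination, that forms an arborescence. For a node $i\notin T$, an *entry* is a path in $\mathcal G^*$ from $T$ to $i$ that meets $T$ only at its first node. An *exit* is a path from $i$ to $T$ that meets $T$ only at its last node. We call $i$ a *junction* of $T$ if it has at least two entries and at least two exits.

**Theorem 11 (The Single-Origin Case).** *Under these assumptions, the statements of Theorem 7 hold if and only if no route tree in $\mathcal G^*$ has a junction.*

**Proof.** Given a route tree $T$, use its routes as reference routes, and let $p_i$ be the incidence vector of its path to node $i$. An *excursion* is a path $e$ between two nodes $i,j$ of $T$ that has no link or interior node in $T$. Identify it with its incidence vector, and put $b_e:=p_i+e-p_j$.

Extending $e$ along the tree at both ends gives a route $r(e)$ with $b_{r(e)}=b_e$. By telescoping, every route in $\mathcal R^*$ satisfies
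$$b_r=\sum_{e\subseteq r}b_e, \tag{9}$$
where the sum is over its excursions.

Suppose that there are no junctions, and let $F$ be a tolerance family of some $y$. Choose $T$ to be a tree of shortest paths in $\mathcal G^*$ for the lengths $y$. Then $b_e^{\mathrm T}y\ge0$ for all $e$, and $\delta_r(y)=b_r^{\mathrm T}y$.

Each excursion has a link that belongs to no other excursion. Indeed, take its last interior node having only one entry, or its first node if there is no such interior node. The next node is either in $T$ or has only one exit, so the link between the two determines the excursion. The vectors $b_e$ are therefore linearly independent.

Let $D$ be the set of excursions of routes in $F$. By (9), the excursions of a route $r\in F$ have nonnegative values $b_e^{\mathrm T}y$ with sum at most one. All of them, except possibly one, have $b_e^{\mathrm T}y<1$. For these, $r(e)\in F$ and hence $b_e\in V(F)$. By (9), the remaining one also has $b_e\in V(F)$. Thus
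$$V(F)=\operatorname{span}\{b_e\mid e\in D\}.$$
By independence, there is a vector $y'$ with $b_e^{\mathrm T}y'=0$ on $D$ and $b_e^{\mathrm T}y'=1$ on all other excursions. Then $E(y')\supseteq F$ and $V(E(y'))=V(F)$, so $F$ is facial.

Conversely, suppose that $T$ has a junction. Two entries and two exits combine into four excursions $e_{11},e_{12},e_{21},e_{22}$, where the first index names the entry. They satisfy
$$b_{e_{11}}+b_{e_{22}}=b_{e_{12}}+b_{e_{21}}. \tag{10}$$
Let $y$ equal one on the links outside $T$ that start at a node of $T$, and zero elsewhere. Then $\delta_r(y)$ counts the excursions of $r$. The tree routes together with $r(e_{11})$ and $r(e_{22})$ form a tolerance family $F$.

By (10), every exposed family containing $F$ also contains $r(e_{12})$. However, $b_{e_{12}}$ is not in $V(F)=\operatorname{span}\{b_{e_{11}},b_{e_{22}}\}$. To see this, note that entries and exits share no links, by acyclicity. In a representation of $b_{e_{12}}$, the entry links would force the coefficients $(1,0)$, and the exit links would force $(0,1)$. Hence $F$ is not facial. □

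For one OD pair, the criterion has a familiar form. Cut an acyclic network at the nodes through which all routes pass, and call the resulting pieces *blocks*.

**Corollary 12 (One OD Pair).** *Consider an acyclic network with one OD pair, in which all paths between the terminals are routes and every link lies on a route. The logit model is consistent for every model and reference point satisfying Assumption 1 if and only if each block has linearly independent routes. Otherwise the counterexample of Theorem 7 exists, with positive equilibrium link costs.*

**Proof.** A junction in a subnetwork is also a junction in the whole network. Conversely, taking $t^*_{ij}=j-i$ for a topological numbering makes all routes shortest. By Theorem 11, it suffices to show that the network has a junction exactly when some block has dependent routes.

The entries and exits of a junction lie in one block. Extending them along $T$ gives four routes of that block that satisfy a relation like (10).

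Conversely, suppose that a block has dependent routes. Then some node has two paths from the start of the block and two paths to its end. Otherwise the argument used for excursions would give each route of the block a link of its own. Within the block there is therefore a path, possibly of length zero, from a node $i$ with at least two incoming links to a node $j$ with at least two outgoing links.

Take a shortest such path. Its nodes before $j$ have only one outgoing link. Since $j$ is interior to the block, some route $T$ avoids $j$, and hence avoids the whole path. Then $i$ is a junction of $T$. □

Thus Braess's network, whose three directed routes are independent, is always consistent. A grid of three by three nodes, traversed from one corner to the opposite one, is not.

## 6. Illustrative Examples

### 6.1. A Network with Five Links

Links 1 and 2 lead from the origin to an intermediate node. Links 3 and 4 lead from that node to the destination. Link 5 joins the origin directly to the destination. The demand is one, the weights $\kappa_r$ are equal, and every link has the cost $1+v_l+\tau_l$.

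At $\tau=0$, all traffic uses link 5, and all five routes cost 2. The intermediate node is a junction of the direct route. The four indirect routes have the vectors $b_{ij}=e_i+e_j-e_5$, where $i\in\{1,2\}$, $j\in\{3,4\}$, and $e_l$ is a unit vector. Put
$$u_0=(1,1,1,1,-2)^{\mathrm T},\qquad u_1=(1,-1,1,-1,0)^{\mathrm T},$$
$$p=5u_0+4u_1=(9,1,9,1,-10)^{\mathrm T},\qquad m=5u_0-4u_1=(1,9,1,9,-10)^{\mathrm T}.$$

We measure the rate of change of $p^{\mathrm T}v$ in the toll direction $-m$. Near $\tau=0$, the Wardrop flow has ten linear pieces, with the following rates $p^{\mathrm T}\Pi_Em$.

| Open indirect routes | Rate |
|---|---|
| None | $0$ |
| One (four pieces) | $112$ or $400/3$ |
| The two avoiding a link $l$ (four pieces) | less than $136$, since $p_lm_l>0$ |
| All four | $136$ |

Now impose the tolls $\tau_1=\tau_2=(\log(\theta/3)-24)/\theta$, with no tolls elsewhere. By symmetry, the indirect routes have a common value $w=\theta h_r$, and (1) reduces to
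$$w=3h_5e^{8(3-w)}.$$
Hence $w\to3$. The vectors $u_0$ and $u_1$ are eigenvectors of $3\sum b_{ij}b_{ij}^{\mathrm T}$, with eigenvalues 24 and 6. By (4), the logit rate tends to
$$200\cdot\frac{24}{25}-64\cdot\frac67=\frac{960}{7}>137 .$$

Add to $p^{\mathrm T}v$ a linear function of $\tau$ with slope $-136.5$ in the direction $-m$. The Wardrop objective then strictly decreases in this direction from every toll vector near zero. Along the tolls above, which tend to zero, the logit model reports a strict increase for all large $\theta$.

### 6.2. An Interaction Between OD Pairs

With several OD pairs, it is not enough that each pair passes the test separately, nor that the flow polytope is simple. Take four links with $t^*=(1,1,1,1)^{\mathrm T}$, and three OD pairs with two prescribed routes each.

| OD pair | First route | Second route |
|---|---|---|
| 1 | $\{3,4\}$ | $\{1,2\}$ |
| 2 | $\{2,3\}$ | $\{1,4\}$ |
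| 3 | $\{3\}$ | $\{1\}$ |

The differences between second and first routes satisfy $b_1+b_2=2b_3$, and the flow polytope is a hexagon. For $y=e_1$, every second route has excess length one. The three first routes, together with the second route of pair 3, therefore form a tolerance family. Its span is one-dimensional, but every exposed family containing it contains all six routes. It is not facial, so Theorem 7 gives a counterexample with separable affine costs.

## 7. Conclusions, Extensions, and Further Research

Under Assumption 1, and with a toll on every link among the parameters, the logit model is consistent for all costs exactly when every tolerance family of shortest routes is facial. The criterion involves neither the demands nor the route weights. It is the same for asymmetric nonlinear costs as for separable affine ones, and the same for the full Jacobian as for the stationarity of a linear objective.

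When the criterion holds, limits of nearly stationary logit designs are Clarke stationary for the Wardrop model. When it fails, Proposition 5 still confines the limiting gradients to convex combinations of the restricted Jacobians of tolerance families.

The results have the following limits. The counterexamples use specially chosen costs, and tolls that approach their limit as $\theta$ grows. We have not classified the limits at a frozen parameter, nor the consistency of one prescribed cost function. If only some links can be tolled, Lemma 4 is unavailable, and the criterion is not claimed to be sufficient. Elastic demands and probit models also require separate analyses. Finally, it would be useful to know how hard the criterion is to check with several origins, and whether it then has a description by excluded subnetworks.
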